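\documentclass{llncs}

\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}

\def\smallromani{\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}}

\newcommand{\po}{\sqsubseteq}
\newcommand{\upd}{\mathit{update}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Turn}{\mathit{Turn}}
\newcommand{\Pass}{\mathit{Pass}}
\newcommand{\Solve}{\mathit{Solve}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\NI}{\noindent}
\newcommand{\HB}{\hfill{$\Box$}}
\newcommand{\VV}{\vspace{4 mm}}
\newcommand{\II}{\vspace{2 mm}}
\newcommand{\Proof}{\NI{\bf Proof.}\ }

\title{A Tight Girth Bound for the\\ Generic Iteration Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Apt's generic iteration algorithm computes the least common fixpoint of
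$k$ monotonic and inflationary functions on a partial ordering with a
least element and height $h$. Suppose that a directed graph is given that
records where semi-commutativity and idempotence may fail. The known
bounds on the number of function evaluations are $k+\Delta h$, where
$\Delta$ is the maximum out-degree, and $k$ if the graph is acyclic. We
prove that if the graph has no cycle shorter than $r$, then a deterministic
rule for choosing the next function, with polynomial overhead, needs at
most $k+32h\beta/r$ evaluations. Here $\beta\leq k$ is the largest number
of functions reachable from one function along at most $r$ arcs. For all
$r\leq\beta\leq k$ and $h\geq 1$ this bound is optimal up to a constant
factor, even among zero-error randomized algorithms that may evaluate the
functions anywhere. We also prove a bound for weighted graphs, of which
Apt's Simple Iteration Lemma is the case of zero weights.
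\end{abstract}

\section{Introduction}

A constraint solver simplifies a problem by applying reduction functions
until none of them has any effect. Apt \cite{Apt99,Apt00} described this
process by one algorithm, {\tt GI}. It keeps a set of functions that still
have to be examined, and repeatedly evaluates an arbitrary member of this
set. His main theorem states that, for monotonic and inflationary
functions on a finite partial ordering with a least element, {\tt GI}
terminates with the least common fixpoint. He also showed how algebraic
information saves work. A change made by $g$ gives no reason to reconsider
a function that commutes with $g$. Further, if the functions are idempotent
and can be listed so that each semi-commutes with the later ones, then each
has to be evaluated only once. This is the Simple Iteration Lemma.

Such information can be collected in a directed graph, with an arc from
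$g$ to $f$ when $f$ may fail to semi-commute with $g$, and a loop at $g$
when $g$ may fail to be idempotent. Let $k$ be the number of functions,
$h$ the height of the ordering and $\Delta$ the maximum out-degree. The
counting argument of Mackworth and Freuder \cite{MF85} bounds the number of
evaluations by $k+\Delta h$, which can be as large as $k+kh$. The Simple
Iteration Lemma gives the bound $k$, but only for acyclic graphs. A single
cycle, however long, makes it inapplicable.

We prove here a bound for the whole range between these two cases.
Assume only that \emph{every set of fewer than $r$ functions} satisfies the
hypothesis of the Simple Iteration Lemma, so that the graph can be chosen
without cycles shorter than $r$. Given this graph, we show how to make the
choices in {\tt GI} so that it reaches the least common fixpoint within
\[
k+\frac{18\,kh}{r}
\]
evaluations. A refinement needs at most
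\[
k+\frac{32\,\beta_r h}{r}
\]
evaluations, where $\beta_r$ is the largest number of functions reachable
from one function by a walk of between $1$ and $r$ arcs. For $r=1$ the
assumption is void and $\beta_1=\Delta$, so the classical bound reappears up
to a constant factor. On the other hand, there are graphs on which our
bounds are smaller by a factor of order $r$ than both $k+\Delta h$ and the
actual worst case of the usual queue and round-robin strategies. We also
show that no algorithm with black-box access to the functions can improve
the bounds, as functions of these parameters, by more than a constant
factor.

Apt's framework has been extended in several directions. Gennari
\cite{Gen00} exploited subsumption between functions, and Brand and Apt
\cite{BA05} designed schedulers for propagation rules. Bistarelli, Gennari
and Rossi \cite{BGR03} studied termination for soft constraints. Schulte
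and Stuckey \cite{SS08} investigated events, fixpoint reasoning and
priorities in propagation engines. Recently Garg and Garg \cite{GG26}
considered parallel and distributed executions, and Bacci et al.\
\cite{BBLT26} used dependency oracles to guide the iteration. In program
analysis, iteration orders derived from a dependency graph go back to Kam
and Ullman \cite{KU76} and Bourdoncle \cite{Bou93}, whose bounds depend on
back arcs and on the nesting of components. We know of no earlier bound
for general iteration that improves with the length of the shortest cycle.

The closest combinatorial result is the theorem of Chv\'atal and
Szemer\'edi \cite{CS83}, by which a directed graph with $k$ vertices and no
cycle shorter than $r$ has a vertex of out-degree at most $2k/r$. Our main
tool is a version of it for weighted graphs, in which one vertex has
small balls of all radii at once. Both the bound $k+18kh/r$ and its proof
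extend to arc weights under which each cycle weighs at least $1$. Such
weights are the fractional feedback sets studied by Seymour \cite{Sey95}.
Rounding them loses a logarithmic factor in general; we use them without
rounding.

The plan is as follows. Section \ref{sec:gi} recalls the {\tt GI} algorithm
and introduces the graphs. Section \ref{sec:remote} contains the
combinatorial lemma. The two upper bounds are proved in Sections
\ref{sec:ri} and \ref{sec:lri}, and the lower bounds in Section
\ref{sec:lower}. We then specialize the results to compound domains in
Section \ref{sec:compound} and to arc consistency in Section \ref{sec:ac}.
Section \ref{sec:conclusions} lists some open questions.

Two restrictions should be kept in mind. We bound the number, or the total
cost, of the evaluations, and account for the scheduling separately. Also,
the gain comes from the absence of short cycles, so we do not improve the
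worst case of {\tt AC-3} or {\tt PC-2} on dense constraint networks.

\section{Generic Iteration and Interference Graphs}
\label{sec:gi}

Throughout, $(D,\po)$ is a partial ordering with a least element $\bot$.
Its {\em height\/} is the supremum of the numbers $h$ for which there is a
chain $d_0\sqsubset d_1\sqsubset\cdots\sqsubset d_h$. Further, $F$ is a
family of $k\geq 1$ functions on $D$. Its members are distinguished by
their names, so two of them may coincide as maps.

A function $f$ is {\em inflationary\/} if $x\po f(x)$, {\em monotonic\/} if
$x\po y$ implies $f(x)\po f(y)$, and {\em idempotent\/} if $f(f(x))=f(x)$.
It {\em semi-commutes with\/} $g$ if $f(g(x))\po g(f(x))$. Each of these
conditions is required for all arguments.

The following algorithm is due to Apt \cite{Apt99,Apt00}.
\II

\NI
{\sc Generic Iteration Algorithm ({\tt GI})}
\begin{tabbing}
\= $d := \bot$; \ $G := F$; \\
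\> {\bf while} $G \neq \emptyset$ {\bf do} \\
\> \qquad choose $g \in G$; \\
\> \qquad $G := G - \{g\}$; \ $G := G \cup \upd(G,g,d)$; \ $d := g(d)$ \\
\> {\bf od}
\end{tabbing}
We always assume that the sets $\upd(G,g,d)\subseteq F$ satisfy three
conditions.
\begin{description}
\item[A.] If $f\in F-G$, $f(d)=d$ and $f(g(d))\neq g(d)$, then
$f\in\upd(G,g,d)$.
\item[B.] If $g(d)=d$, then $\upd(G,g,d)=\emptyset$.
\item[C.] If $g(g(d))\neq g(d)$, then $g\in\upd(G,g,d)$.
\end{description}
Condition {\bf C} is absent from \cite{Apt99} and was added in
\cite{Apt00}. Together the conditions ensure that $d$ is always a fixpoint
of the functions outside $G$. This leads to the following result
\cite[Theorem 2.4(i),(ii)]{Apt00}.

\begin{theorem}[{\tt GI}] \label{thm:gi}
If an execution of {\tt GI} terminates, then the final value of $d$ is a
common fixpoint of $F$. If the functions are monotonic, it is the least one.
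\HB
\end{theorem}

We call one execution of the loop body a {\em step}, and say that it
{\em evaluates\/} $g$. The step is {\em productive\/} if $g(d)\neq d$. For
inflationary functions the number of productive steps is at most the height
of $D$. So our task is to limit the number of the other steps.

All graphs on $F$ are directed and may have loops. A walk has at least one
arc, and a loop is a cycle of length $1$. The {\em girth\/} is the length
of a shortest cycle, and is infinite if there is none. We put
$\Succ(g):=\{f\mid g\to f \mbox{ is an arc}\}$.

\begin{definition}
Let $\Gamma$ be a graph on $F$.
\begin{itemize}
\item $\Gamma$ is an {\em interference graph\/} if each function without a
loop is idempotent, and $f$ semi-commutes with $g$ whenever $f\neq g$ and
there is no arc $g\to f$.
\item The function $\upd$ {\em conforms to\/} $\Gamma$ if always
$\upd(G,g,d)\subseteq \Succ(g)$.
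\HB
\end{itemize}
\end{definition}

These notions are linked by the following variant of Apt's Update Theorem,
in which semi-commutativity takes the place of commutativity.

\begin{note}[Update] \label{note:update}
Let the functions be inflationary and let $\Gamma$ be an interference graph.
If $\upd(G,g,d)$ satisfies {\bf A}, {\bf B} and {\bf C}, then so does
$\upd(G,g,d)\cap\Succ(g)$.
\end{note}

\Proof
Let $f(d)=d$ and $f\notin\Succ(g)$. Then
$g(d)\po f(g(d))\po g(f(d))=g(d)$, where the second inequality is trivial if
$f=g$. So {\bf A} does not require the presence of $f$. If
$g\notin\Succ(g)$, then $g$ is idempotent, so {\bf C} does not require the
presence of $g$. Condition {\bf B} is inherited by subsets.
\HB
\VV

In particular, one can always take $\Succ(g)$ after a productive step and
$\emptyset$ otherwise. We call this the {\em standard\/} $\upd$ function
of $\Gamma$. Our upper bounds hold for every conforming $\upd$ function, so
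they can be combined with any other method of making these sets smaller.

We shall measure executions in two ways.

\begin{definition}
Suppose that $\upd$ conforms to $\Gamma$. Assign to each $f\in F$ a
{\em cost\/} $c(f)>0$ and to each arc $g\to f$ a {\em weight\/}
$w(g,f)\geq 0$. For $S\subseteq F$ put $c(S):=\sum_{f\in S}c(f)$.
\begin{itemize}
\item We call $w$ a {\em cycle weighting\/} if the weights on each cycle of
$\Gamma$ add up to at least $1$.
\item A step that evaluates $g$ has {\em cost\/} $c(g)$. Its {\em weight\/}
is the maximum of $w(g,f)$ over $f\in\upd(G,g,d)$, and is $0$ if this set
is empty.
\item The cost and the weight of a finite sequence of steps are the
respective sums.
\HB
\end{itemize}
\end{definition}

With unit costs the cost is the number of evaluations. By {\bf B}, only
productive steps can have a positive weight. If the girth is at least $r$,
then the constant $1/r$ is a cycle weighting, and if $\Gamma$ is acyclic,
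then so is the constant $0$.

\section{Remote Orderings}
\label{sec:remote}

Fix a graph $\Gamma$ on $F$, costs $c$ and a cycle weighting $w$. In an
acyclic graph one would evaluate the functions in a topological order.
In this section we construct a substitute for such an order.

Let $\delta(f,u)$ be the least weight of a walk from $f$ to $u$, truncated
at $1$. In particular $\delta(f,u)=1$ if there is no such walk.
Walks can be concatenated, and each closed walk contains a cycle. Hence
\begin{equation} \label{eq:delta}
\delta(f,u)\leq\delta(f,x)+\delta(x,u), \qquad \delta(f,f)=1, \qquad
\delta(x,u)+\delta(u,x)\geq 1,
\end{equation}
where the last inequality follows from the first two statements. We put
\[
B(f,\rho):=\{u\in F\mid \delta(f,u)\leq\rho\}, \qquad
\kappa:=\max_{f\in F}\ c(\{u\in F\mid\delta(f,u)<1\}).
\]

\begin{definition}
Let $S\subseteq F$ and $\sigma_S(f):=\sum_{u\in S}c(u)\,\delta(f,u)$.
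\begin{itemize}
\item A function $f\in S$ is {\em remote in\/} $S$ if
$\sigma_S(f)\geq\sigma_S(x)$ for all $x\in S$.
\item A listing $f_1,\ldots,f_n$ of $S$ is a {\em remote ordering\/} if each
$f_i$ is remote in $\{f_1,\ldots,f_i\}$.
\HB
\end{itemize}
\end{definition}

A remote ordering is built from the back, in the manner of the minimum width
orderings of Freuder \cite{Fre82}: we remove a remote function, adjust the
sums and repeat. Given $\delta$, this takes $O(n^2)$ arithmetic operations.

The next lemma shows that little is reachable from a remote function.

\begin{lemma}[Remoteness] \label{lem:remote}
If $f$ is remote in $S$, then for all $\rho$ with $0\leq\rho<1$
\[
c(S\cap B(f,\rho))\ \leq\ 2\rho\cdot\min(c(S),2\kappa).
\]
\end{lemma}

\Proof
Put $X:=S\cap B(f,\rho)$ and assume that $X\neq\emptyset$. By the last
inequality in (\ref{eq:delta}),
\[
\sum_{x\in X}\sum_{u\in X}c(x)\,c(u)\,\delta(x,u)\ \geq\ c(X)^2/2 .
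\]
So for some $x\in X$
\begin{equation} \label{eq:half}
\sum_{u\in X}c(u)\,\delta(x,u)\ \geq\ c(X)/2 .
\end{equation}
Let $Y$ consist of those $u\in S$ for which $\delta(f,u)<1$ or
$\delta(x,u)<1$. Then $X\subseteq Y$ and $c(Y)\leq\min(c(S),2\kappa)$.

We compare $\sigma_S(x)$ with $\sigma_S(f)$. For $u\in S-Y$ both distances
equal $1$. For $u\in Y-X$ we have
$\delta(x,u)\geq\delta(f,u)-\delta(f,x)\geq\delta(f,u)-\rho$. Finally, $X$
contributes at most $\rho\,c(X)$ to $\sigma_S(f)$ and, by (\ref{eq:half}),
at least $c(X)/2$ to $\sigma_S(x)$. Altogether
\[
\sigma_S(x)-\sigma_S(f)\ \geq\ c(X)/2-\rho\,c(Y).
\]
Since $f$ is remote, the left-hand side is at most $0$.
\HB
\VV

Take unit costs, the constant weight $1/r$ with $r\geq 2$, $S=F$ and
$\rho=1/r$. Then the lemma yields a vertex of out-degree at most $2k/r$,
which is the bound of Chv\'atal and Szemer\'edi \cite{CS83} mentioned in the
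introduction. We need all radii at once, because we do not know in advance
how far the effect of a change will travel.

\section{The Remote Iteration Algorithm}
\label{sec:ri}

Assume from now on that $\upd$ conforms to $\Gamma$. Our algorithm runs
through a remote ordering. When a function $f$ puts some earlier functions
back into $G$, these are dealt with before we move on. They all lie in a
ball around $f$ whose radius is the weight accumulated since $f$ was chosen.
By the Remoteness Lemma \ref{lem:remote} this ball is small, and we treat it
recursively, with a remote ordering of its own. The radius is doubled when
necessary. Once the accumulated weight is too large for the balls to be
small, we drop the recursion and start afresh from the current state.

The variables $d$, $G$ and $t$ are global, and all others are local. The
statement {\bf try} $C$ sets $t$ to $0$ and executes $C$, with one proviso:
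immediately after a step that makes $t\geq 1/6$, the execution of $C$ is
{\em interrupted}. All calls that are open inside $C$ are then abandoned,
and $d$ and $G$ keep their current values.
\II

\NI
{\sc Remote Iteration Algorithm ({\tt RI})}
\begin{tabbing}
\= $d := \bot$; \ $G := F$; \ $\Solve(F)$ \\[2mm]
\> {\bf procedure} $\Solve(S)$: \\
\> \qquad {\bf while} $G\cap S\neq\emptyset$ {\bf do} {\bf try} $\Pass(S)$ {\bf od} \\[2mm]
\> {\bf procedure} $\Pass(S)$: \\
\> \qquad let $f_1,\ldots,f_n$ be a remote ordering of $S$; \\
\> \qquad {\bf for} $i:=1$ {\bf to} $n$ {\bf do} \\
\> \qquad\qquad {\bf if} $f_i\in G$ {\bf then} $\Turn(f_i,\{f_1,\ldots,f_{i-1}\})$ {\bf fi} \\
\> \qquad {\bf od} \\[2mm]
\> {\bf procedure} $\Turn(f,P)$: \\
\> \qquad $t_0:=t$; \ $\Step(f)$; \\
\> \qquad {\bf while} $G\cap P\neq\emptyset$ {\bf do} $\Pass(P\cap B(f,\,2(t-t_0)))$ {\bf od} \\[2mm]
\> {\bf procedure} $\Step(g)$: \\
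\> \qquad $G := G - \{g\}$; \ $G := G \cup \upd(G,g,d)$; \ $d := g(d)$; \\
\> \qquad increase $t$ by the weight of this step
\end{tabbing}

Ties in the remote orderings are broken in any fixed way. We call
$\Turn(f,P)$ {\em proper\/} if, at the moment of the call, $f\in G$,
$G\cap P=\emptyset$ and $f$ is remote in $P\cup\{f\}$. The next two lemmas
concern calls made inside a {\bf try} statement.

\begin{lemma}[Pass] \label{lem:pass}
\mbox{}
\begin{enumerate} \smallromani
\item A call $\Pass(S)$ evaluates only functions that currently belong to
$G\cap S$. It returns or is abandoned after finitely many steps, and if it
returns, then $G\cap S=\emptyset$. All calls of $\Turn$ inside it are proper.
\item The same holds for a proper call $\Turn(f,P)$, with $S:=P\cup\{f\}$.
Moreover, let $\rho_1,\ldots,\rho_m$ be the successive values of $t-t_0$ at
which its {\bf while} loop calls $\Pass$. Then $\rho_{j+1}>2\rho_j$ for
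$j<m$, and the argument of each of these calls meets $G$.
\end{enumerate}
\end{lemma}

\Proof
We use induction on the size of $S$, and for each size prove $(ii)$ first.
The case $S=\emptyset$ of $(i)$ is trivial.
\II

\NI
$(ii)$
By the induction hypothesis each step after the first evaluates a function
from $G\cap P$. We claim that after each step of the call
\begin{equation} \label{eq:inv}
\delta(f,u)\leq t-t_0 \quad\mbox{for all } u\in G\cap S .
\end{equation}
The first step removes $f$, the only element of $G\cap S$. Each $u$ that it
adds satisfies $\delta(f,u)\leq w(f,u)$, which is at most the weight of the
step. Now suppose that (\ref{eq:inv}) holds and that a step evaluates
$g\in G\cap P$ and adds $u$. Then $\delta(f,u)\leq\delta(f,g)+w(g,u)$. The
first term is at most the old value of $t-t_0$, and the second is at most
the increase of $t$. This proves the claim.

By (\ref{eq:inv}) the argument $X_j:=P\cap B(f,2\rho_j)$ of the $j$-th call
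of $\Pass$ contains the non-empty set $G\cap P$. Suppose that this call
returns and the loop continues. Then $G\cap X_j=\emptyset$, so some
$u\in G\cap P$ lies outside $X_j$. Hence
\[
2\rho_j<\delta(f,u)\leq\rho_{j+1}.
\]
It also follows that $X_{j+1}$ strictly contains $X_j$, so the loop is
finite. If $\Turn(f,P)$ returns, then $G\cap P=\emptyset$. Further, $t<1/6$
and $\delta(f,f)=1$, so (\ref{eq:inv}) gives $f\notin G$.
\II

\NI
$(i)$
By $(ii)$ and induction on $i$, the set $G\cap\{f_1,\ldots,f_{i-1}\}$ is
empty when the $i$-th iteration of the {\bf for} loop begins. So the calls
of $\Turn$ are proper, and the remaining claims follow from $(ii)$.
\HB
\VV

Consider now a call at any moment up to its return or abandonment. By its
{\em cost\/} we mean the cost of the steps made in it so far, including
those in nested calls. By its {\em net weight\/} we mean their weight, with
the interrupting step, if any, left out. So the net weight is always less
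than $1/6$.

\begin{lemma}[Cost] \label{lem:cost}
\mbox{}
\begin{enumerate} \smallromani
\item A call $\Pass(S)$ of net weight $\omega$ has cost at most
$c(S)(1+12\omega)$.
\item A proper call $\Turn(f,P)$ of net weight $\omega$ has cost at most
$c(f)+12\omega M$, where $M:=\min(c(P\cup\{f\}),2\kappa)$.
\end{enumerate}
\end{lemma}

\Proof
We use the same induction as in the previous proof.
\II

\NI
$(ii)$
Let $\rho_1,\ldots,\rho_m$ be as in the Pass Lemma \ref{lem:pass}, for the
calls made so far, and put $\rho_{m+1}:=\omega$. The $j$-th call of $\Pass$
has net weight $\rho_{j+1}-\rho_j$. Since $2\rho_j<1$, the Remoteness Lemma
\ref{lem:remote} shows that its argument $X_j$ satisfies
$c(X_j)\leq 4\rho_jM$. So by the induction hypothesis these calls together
cost at most
\[
4M\Bigl(\,\sum_{j=1}^m\rho_j+12\sum_{j=1}^m\rho_j(\rho_{j+1}-\rho_j)\Bigr).
\]
The numbers $\rho_1,\ldots,\rho_m$ at least double and do not exceed
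$\omega$, so the first sum is at most $2\omega$. The second is at most
$\omega^2/2$, because
$\rho_j(\rho_{j+1}-\rho_j)\leq(\rho_{j+1}^2-\rho_j^2)/2$. As $\omega<1/6$,
the total is at most $4M(2\omega+6\omega^2)\leq 12\omega M$. The first step
costs $c(f)$.
\II

\NI
$(i)$
Add up the bounds $(ii)$ over the iterations of the {\bf for} loop. In each
of them $M\leq c(S)$, and the net weights add up to $\omega$.
\HB
\VV

It remains to account for the interruptions.

\begin{lemma}[Solve] \label{lem:solve}
A call $\Solve(S)$ evaluates only functions that currently belong to
$G\cap S$. If it does not return, it makes infinitely many steps. Each
finite initial part of it, of weight $W$, costs at most $c(S)(1+18W)$.
\end{lemma}

\Proof
Each iteration of the {\bf while} loop makes at least one step. So the
first two claims follow from the Pass Lemma \ref{lem:pass}. An interrupted
iteration has weight at least $1/6$ and, by the Cost Lemma \ref{lem:cost},
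cost at most $3c(S)$. Hence its cost is at most $18c(S)$ times its weight.
An iteration that ends without an interruption leaves $G\cap S=\emptyset$.
Therefore in a finite initial part all iterations but the last are
interrupted. If the last one is not, and has weight $\omega$, then it costs
at most $c(S)(1+12\omega)$. Summation gives the bound.
\HB
\VV

We arrive at our first main result. It makes no finiteness assumption
about $D$.

\begin{theorem}[{\tt RI}] \label{thm:ri}
Suppose that $\upd$ conforms to $\Gamma$ and that $w$ is a cycle weighting
of $\Gamma$.
\begin{enumerate} \smallromani
\item The steps of {\tt RI} form an execution of {\tt GI}. Each finite
initial part of it, of weight $W$, has cost at most
\[
c(F)\,(1+18W).
\]
\item If the weights of these parts are bounded, then {\tt RI} terminates
with a common fixpoint of $F$ in $d$. For monotonic functions it is the
least one.
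\item Apart from the evaluation of the functions and of $\upd$, the first
$T$ steps take $O(k^3+k^2T)$ arithmetic and other elementary operations.
\end{enumerate}
\end{theorem}

\Proof
\II

\NI
$(i)$ This is the Solve Lemma \ref{lem:solve} for $S=F$.
\II

\NI
$(ii)$ There are finitely many costs and they are positive, so by $(i)$ the
number of steps is finite. Hence $\Solve(F)$ returns, and the {\tt GI}
Theorem \ref{thm:gi} applies.
\II

\NI
$(iii)$ The table of $\delta$ is found by a shortest path computation in
$O(k^3)$ operations. The argument of every call of $\Pass$ meets $G$, so
its own {\bf for} loop calls $\Turn$ at least once. Each call of $\Turn$
begins with a step. So there are $O(T)$ calls in all. Each takes $O(k^2)$
operations, nested calls excluded, since each loop in $\Pass$ and $\Turn$
has at most $k$ iterations.
\HB
\VV

Constant weights give the following consequence.

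\begin{corollary}[Girth] \label{cor:girth}
Let the functions be monotonic and inflationary, and let $\upd$ conform to
$\Gamma$.
\begin{enumerate} \smallromani
\item If $\Gamma$ is acyclic, then {\tt RI} with the weights $0$ computes the
least common fixpoint and evaluates each function exactly once.
\item If $\Gamma$ has girth at least $r\geq 1$ and $D$ has finite height
$h$, then {\tt RI} with the weights $1/r$ computes the least common fixpoint
at cost at most $c(F)(1+18p/r)$, where $p\leq h$ is the number of productive
steps. With unit costs it makes at most $k+18kh/r$ evaluations.
\HB
\end{enumerate}
\end{corollary}

In case $(i)$ every topological order is a remote ordering, because the last
element $f$ of a prefix $S$ has the largest possible value
$\sigma_S(f)=c(S)$. So Apt's {\tt SI} algorithm is an execution of
{\tt RI}, and by the Update Note \ref{note:update} his Simple Iteration
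Lemma is the case $W=0$ of the {\tt RI} Theorem \ref{thm:ri}.

\section{An Improvement: the {\tt LRI} Algorithm}
\label{sec:lri}

The Girth Corollary \ref{cor:girth} charges to each productive step a
fraction of the cost of all of $F$. In a large system most functions may be
far from the place of a change. We now replace $c(F)$ in this charge by the
cost of a neighbourhood.

Let $r\geq 1$ be an integer that does not exceed the girth of $\Gamma$, and
give all arcs the weight $1/r$. Denote by $N_r(f)$ the set of functions
reachable from $f$ by a walk of at most $r$ arcs, and put
\[
\beta_r:=\max_{f\in F}\ c(N_r(f)), \qquad s:=\lceil r/2\rceil .
\]
Then $\kappa\leq\beta_r$ and $2s-1\leq r$.

Fix a remote ordering $f_1,\ldots,f_k$ of $F$ and let
$F_i:=\{f_1,\ldots,f_i\}$. The algorithm has $k$ {\em stages}. Stage $i$
begins with $G\cap F_{i-1}=\emptyset$, evaluates only functions from $F_i$,
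and ends with $G\cap F_i=\emptyset$. After an interruption it continues on
suitable neighbourhoods. To select them we record why each function is in
$G$.

\begin{definition}
Consider stage $i$ and suppose that $f_i\in G$ when it begins.
\begin{itemize}
\item An {\em entry\/} is a stay in $G$ of a function from $F_i$. It is
{\em current\/} until the step that evaluates this function. A function that
is put back, even by that same step, starts a new entry.
\item The entries form a tree. Its root, of depth $0$, is the initial entry
of $f_i$. The parent of any other entry is the entry that was ended by the
step that created it.
\item The {\em anchor\/} of an entry of depth $q\geq 1$ is its ancestor of
depth $s\cdot\max(0,\lfloor q/s\rfloor-1)$.
\HB
\end{itemize}
\end{definition}

So an entry lies between $1$ and $2s-1$ levels below its anchor, and at
least $s$ levels below it if the anchor is not the root.
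\II

\NI
{\sc Local Remote Iteration Algorithm ({\tt LRI})}
\begin{tabbing}
\= $d := \bot$; \ $G := F$; \\
\> {\bf for} $i:=1$ {\bf to} $k$ {\bf do} \\
\> \qquad {\bf if} $f_i\in G$ {\bf then} {\bf try} $\Turn(f_i,F_{i-1})$ {\bf fi}; \\
\> \qquad {\bf while} $G\cap F_i\neq\emptyset$ {\bf do} \\
\> \qquad\qquad select a current entry; let $g$ be the function of its anchor; \\
\> \qquad\qquad $\Solve(F_i\cap N_r(g))$ \\
\> \qquad {\bf od} \\
\> {\bf od}
\end{tabbing}

The entry may be selected in any fixed way. The following lemma bounds the
number of the calls of $\Solve$.

\begin{lemma}[Anchor] \label{lem:anchor}
Each call of $\Solve$ in {\tt LRI} makes at least one step. A finite initial
part of a stage with $p$ productive steps contains at most $8p/r$ such
calls.
\end{lemma}

\Proof
Consider a call, with anchor $a$ and its function $g$. Call an entry
{\em near\/} if it is a descendant of $a$ that lies between $1$ and $2s-1$
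levels below $a$. A downward path in the tree yields a walk in $\Gamma$, so
the functions of the near entries belong to $F_i\cap N_r(g)$. The selected
entry is near, so the call makes a step.

When the call returns, no near entry is current. Neither is $a$, since it
has a child. A near entry can only be created by ending $a$ or another near
entry, so none is created later. All entries with anchor $a$ are near.
Consequently each anchor is used at most once.

Suppose that $a$ is not the root, and let $js$ be its depth. The path from
$a$ to the selected entry contains $s$ entries of depths
$js,\ldots,js+s-1$. Each of them has a child, so by {\bf B} it was ended by
a productive step. Each of them also determines $a$, as its ancestor (or
itself) at the last depth divisible by $s$. So different anchors give
disjoint sets of $s$ productive steps, and the number of calls is at most
$1+p/s\leq 1+2p/r$.

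Finally, by the Pass Lemma \ref{lem:pass} the {\bf while} loop is entered
only if $\Turn(f_i,F_{i-1})$ was interrupted. In that case $p/r\geq 1/6$,
and so $1+2p/r\leq 8p/r$.
\HB
\VV

This yields our second main result.

\begin{theorem}[{\tt LRI}] \label{thm:lri}
Let the functions be monotonic and inflationary and let $D$ have finite
height $h$. Suppose that $\upd$ conforms to a graph $\Gamma$ of girth at
least $r$, where $r\geq 1$ is an integer. Then the steps of {\tt LRI} form an
execution of {\tt GI} that terminates with the least common fixpoint in $d$
and has cost at most
\[
c(F)+\frac{32\,\beta_r h}{r}.
\]
The overhead is bounded as in the {\tt RI} Theorem \ref{thm:ri}$(iii)$.
\end{theorem}

\Proof
The call $\Turn(f_i,F_{i-1})$ is proper, since the previous stage ended with
$G\cap F_{i-1}=\emptyset$. By the Pass Lemma \ref{lem:pass} and the Solve
Lemma \ref{lem:solve}, stage $i$ evaluates only current members of
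$G\cap F_i$.

Consider a finite initial part of stage $i$ with $p$ productive steps. Let
$\omega$ be the net weight of the above call of $\Turn$, and let
$W_1,\ldots,W_m$ be the weights of the calls of $\Solve$. Then
$\omega+\sum_jW_j\leq p/r$, and $m\leq 8p/r$ by the Anchor Lemma
\ref{lem:anchor}. By the Cost Lemma \ref{lem:cost}$(ii)$, in which
$M\leq 2\beta_r$, and the Solve Lemma \ref{lem:solve}, the cost of this part
is at most
\[
c(f_i)+24\,\omega\beta_r+\sum_{j=1}^m\beta_r(1+18W_j)
\ \leq\ c(f_i)+(24+8)\,\frac{\beta_r\,p}{r}.
\]
All stages together have at most $h$ productive steps. So the claimed bound
holds for every finite initial part of the execution, and the number of
steps is finite. Hence each call of $\Solve$ returns. Since each of them
makes a step, every stage ends. At the end $G=\emptyset$, and the {\tt GI}
Theorem \ref{thm:gi} applies.

As to the overhead, each step creates at most $k$ entries, and each set
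$N_r(g)$ is found in $O(k^2)$ operations. An anchor is found in $O(k)$
operations: either $r\leq k$, or $\Gamma$ is acyclic and all depths are less
than $k$. The rest is as for {\tt RI}.
\HB

\section{Lower Bounds}
\label{sec:lower}

We now compare these bounds with what other algorithms can achieve. A
{\em black-box algorithm\/} is given $D$ and an interference graph. It learns
about the functions only by evaluating them, at arguments of its own choice.
It may toss coins, but it must always output the least common fixpoint.

All our examples have the following form. Let $\Gamma$ be a graph with
vertex set $V$ and let $D:=\{0,\ldots,h\}$ with the usual order. Call a
sequence $a_0,\ldots,a_{h-1}$ over $V\cup\{*\}$ {\em admissible\/} if
$a_i\to a_{i+1}$ is an arc whenever both terms lie in $V$. For $v\in V$ put
\[
f_v(x):=\begin{cases} x+1 & \text{if } x<h \text{ and } a_x=v,\\
x & \text{otherwise.}\end{cases}
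\]

\begin{lemma}[Chain] \label{lem:chain}
For an admissible sequence the functions $f_v$ are monotonic and
inflationary, and $\Gamma$ is an interference graph for them. Their least
common fixpoint is the first $i$ with $a_i=*$, or $h$ if there is none.
\end{lemma}

\Proof
Only the claim about $\Gamma$ needs an argument. Suppose that there is no arc
$u\to v$. If $f_u(x)=x$, then $f_v(f_u(x))=f_v(x)\leq f_u(f_v(x))$. Otherwise
$a_x=u$, so by admissibility $x+1$ is a fixpoint of $f_v$. Then
$f_v(f_u(x))=f_u(x)\leq f_u(f_v(x))$. So $f_v$ semi-commutes with $f_u$. For
$u=v$ the two equalities show that $f_v$ is idempotent.
\HB
\VV

Part $(i)$ of the next theorem matches the {\tt LRI} Theorem \ref{thm:lri}
and, for $\beta=k$, the Girth Corollary \ref{cor:girth}. Part $(ii)$ shows
that on \emph{every} graph the condition on $w$ in the {\tt RI} Theorem
\ref{thm:ri} is necessary, up to scaling by a constant.

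\begin{theorem}[Optimality] \label{thm:lower}
\mbox{}
\begin{enumerate} \smallromani
\item For all integers $1\leq r\leq\beta\leq k$ and $h\geq 1$ there is a
graph with $k$ vertices, girth $r$ and, for unit costs, $\beta_r=\beta$, with
the following property. Each black-box algorithm makes in expectation at
least
\[
\frac13\Bigl(k+\frac{\beta h}{r}\Bigr)
\]
evaluations on some family of monotonic and inflationary functions on
$\{0,\ldots,h\}$ with this interference graph.
\item Let $\alpha>0$, and let $\Gamma$ be a graph with non-negative weights
in which some cycle weighs less than $1/\alpha$. Then there are costs,
monotonic and inflationary functions on a finite chain with interference
graph $\Gamma$, and a conforming $\upd$ function, such that every execution
of {\tt GI} costs more than $c(F)(1+\alpha W)$, where $W$ is its weight.
\end{enumerate}
\end{theorem}

\Proof
\II

\NI
$(i)$
Divide $\beta$ of the vertices into classes $V_0,\ldots,V_{r-1}$, each of
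size at least $q:=\lfloor\beta/r\rfloor$. Draw all arcs from $V_j$ to
$V_{(j+1)\bmod r}$ and leave the other vertices isolated. This graph has
girth $r$, and $\beta_r=\beta$.

Choose the terms $a_i\in V_{i\bmod r}$ uniformly and independently. The
sequence is admissible and the correct output is $h$. For each $i<h$ the
algorithm must evaluate $f_{a_i}$ at $i$. Otherwise it would behave in the
same way with $a_i$ replaced by $*$, where the correct output is $i$.

Fix the coins and all terms but $a_i$. Until the algorithm evaluates
$f_{a_i}$ at $i$, the answers it receives do not depend on $a_i$. So it tries
the functions at $i$ in a fixed order, and on average tries at least
$(q+1)/2\geq\beta/(2r)$ of them. By summing over $i$ we see that for some
sequence it makes in expectation at least $\beta h/(2r)$ evaluations.

Next, for the sequence $*,\ldots,*$ it must evaluate all $k$ functions at
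$0$, since replacing $a_0$ by any vertex changes the output. It remains to
note that $\max(k,\beta h/(2r))\geq(k+\beta h/r)/3$.
\II

\NI
$(ii)$
Let the cycle have weight $\theta<1/\alpha$. Give one of its vertices, $v$,
the cost $1$, and make the other costs so small that $c(F)\alpha\theta<1$.
Let the sequence go $N$ times around the cycle. Let $\upd$ yield
$\{f_{a_{x+1}}\}$ for the productive step from $x$ to $x+1<h$, and
$\emptyset$ in all other cases. It conforms to $\Gamma$ and satisfies
{\bf A}, {\bf B} and {\bf C}. Every execution evaluates $f_v$ at least $N$
times and has weight at most $N\theta$. For large $N$ we have
$N>c(F)(1+\alpha N\theta)$.
\HB
\VV

Finally, we show that the customary choice rules do not profit from a large
girth. The {\em queue rule\/} keeps $G$ as a first-in first-out queue, in
which a function that is already present keeps its place. A {\em sweep
rule\/} runs repeatedly through a fixed list of $F$ and evaluates the
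functions that it finds in $G$. This amounts to iterating the {\tt SI}
algorithm.

\begin{note}[Queues and Sweeps] \label{note:sweep}
For all integers $h\geq r\geq 2$ there is a strongly connected graph of
girth $r$, with some number $k$ of vertices, for which the following holds.
With the standard $\upd$ function, the queue rule and every sweep rule make
at least $k(h-r)/4$ evaluations for some admissible sequence of length $h$.
\end{note}

\Proof
Choose $j$ with $(r/(r-1))^j\geq h$. Let $H$ have as vertices the $j$-tuples
of residues modulo $r$, with an arc $x\to y$ if $x\neq y$ and $y_i=x_i+1$ at
the first coordinate $i$ where they differ. Along a cycle, the first
non-constant coordinate only stays or increases by $1$. So the cycle has at
least $r$ arcs. Varying only the last coordinate gives an induced cycle $C$
of length $r$.

Add to $H$ a path with $r$ vertices and a set $Z$ of $m:=r^j+r$ vertices, so
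that $k=2m$. Draw all arcs from $H$ to $Z$, from $Z$ to the start of the
path, and from the end of the path to $H$. The resulting graph is strongly
connected and has girth $r$. We use sequences within $H$, so after each
productive step all of $Z$ is in $G$. We refer to the productive step from
$i$ to $i+1$ as step $i$.

For the queue rule let the sequence go around $C$. If $r\leq i<h$, then
$a_i$ leaves the queue in step $i-r$ and is not put back before step $i-1$.
So all of $Z$ is evaluated between steps $i-2$ and $i$. Taking
$i=r,r+2,\ldots$ we get at least $m(h-r)/2$ evaluations.

Now fix the list of a sweep rule. A set that induces an acyclic subgraph of
$H$ omits some value of the first coordinate. So by induction it has at most
$(r-1)^j$ elements, and at least $h$ such sets are needed to cover $H$. As in
the proof of the Gallai--Roy theorem, label each vertex of $H$ with the
number of vertices of a longest path in $H$ that starts there and moves
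backwards in the list along each arc. Vertices with the same label induce
an acyclic subgraph. Hence there is such a path $a_0,\ldots,a_{h-1}$, and we
take it as our sequence. Between steps $i$ and $i+1$ the sweep evaluates all
of $Z$, except possibly the functions listed between $a_{i+1}$ and $a_i$.
These exceptional sets are disjoint, so there are at least $m(h-2)$
evaluations.
\HB
\VV

For $h\geq 2r$ these rules thus need at least $kh/8$ evaluations, whereas
{\tt RI} needs at most $19kh/r$.

\section{Compound Domains}
\label{sec:compound}

Let $D$ now be the Cartesian product of partial orderings $D_1,\ldots,D_n$
with least elements and with heights $h_1,\ldots,h_n$, some of which may be
infinite. Assume that for each $f\in F$ we are given sets
$\In(f),\Out(f)\subseteq\{1,\ldots,n\}$ such that
\begin{itemize}
\item $f$ changes only components in $\Out(f)$,
\item if $f(d)\po e$ and $e$ agrees with $d$ on $\In(f)$, then $f(e)=e$.
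\end{itemize}
For an inflationary function with a scheme, in the sense of \cite{Apt99}, the
scheme can serve as both sets. For an assignment
$d[j]:=d[j]\sqcup\varphi(d)$ one can take $\Out(f)=\{j\}$ and let $\In(f)$
consist of the components that $\varphi$ reads. We use
\[
\upd(G,g,d):=\{f\in F\mid d[i]\neq g(d)[i]\mbox{ for some } i\in\In(f)\}.
\]
For inflationary functions this satisfies {\bf A} and {\bf C} by the second
assumption with $e=g(d)$, and {\bf B} is clear. The {\em component graph\/}
has an arc $i\to j$ if $i\in\In(f)$ and $j\in\Out(f)$ for some $f$.

\begin{corollary}[Compound Domains] \label{cor:compound}
Let the functions be monotonic and inflationary. Let $y_1,\ldots,y_n\geq 0$
add up to at least $1$ over the vertices of each cycle of the component
graph. Suppose that $Y:=\sum_{i:\,y_i>0}y_ih_i$ is finite. Then {\tt RI}, with
suitable weights, computes the least common fixpoint at cost at most
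$c(F)(1+18Y)$.
\end{corollary}

\Proof
Draw an arc $g\to f$ if $\Out(g)\cap\In(f)\neq\emptyset$, and let its weight
be the least $y_i$ with $i$ in this intersection. Then $\upd$ conforms to the
resulting graph. The components that attain the minima along one of its
cycles form a closed walk in the component graph. So we have a cycle
weighting. The weight of a step is at most the sum of the $y_i$ over the
components that it changes, and component $i$ changes at most $h_i$ times.
Hence $W\leq Y$ in the {\tt RI} Theorem \ref{thm:ri}.
\HB
\VV

Suppose, for instance, that all heights are at most $h_0$ and that the
component graph has girth at least $r$. Then we obtain $k(1+18h_0n/r)$
evaluations, however many components each function reads. The usual count
gives $k(1+h_0\max_f|\In(f)|)$.

\section{An Arc Consistency Algorithm}
\label{sec:ac}

Consider a constraint satisfaction problem with finite non-empty domains
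$D_x$ and $e\geq 1$ binary constraints, at most one on each pair of
variables. Its {\em constraint graph\/} is the undirected graph that joins
two variables if they share a constraint. For each edge $\{x,y\}$ the
{\em revision\/} $\pi_{x,y}$ removes from the domain of $x$ the values without
a support in the domain of $y$. These $2e$ functions are monotonic,
inflationary and idempotent for the reversed inclusion ordering. Their least
common fixpoint consists of the largest arc consistent domains \cite{Apt99}.

After a productive $\pi_{x,y}$ the {\tt AC-3} algorithm of Mackworth
\cite{Mac77} puts back the revisions $\pi_{z,x}$ with $z\neq y$. This
satisfies {\bf A}, {\bf B} and {\bf C}, since only a revision against $x$ can
be disturbed, and the removed values supported no value of $y$. The order of
the revisions is left open in {\tt AC-3}, so we may use that of {\tt RI}.

\begin{corollary}[{\tt AC-3}] \label{cor:ac}
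Suppose that the constraint graph has no cycle shorter than $r$, and that
enforcing arc consistency removes $p$ values. Then {\tt AC-3}, scheduled by
{\tt RI} with unit costs and the weights $1/r$, makes at most $2e(1+18p/r)$
revisions. With the costs $c(\pi_{x,y}):=|D_x|\,|D_y|$ it makes at most
$c(F)(1+18p/r)$ constraint checks.
\end{corollary}

\Proof
The $\upd$ function conforms to the graph with the arcs
$\pi_{x,y}\to\pi_{z,x}$, where $z\neq y$. A cycle of length $m$ in this graph
gives a closed walk of length $m$ in the constraint graph that never
immediately returns along an edge. Such a walk contains a cycle, so
$m\geq r$. Each productive step removes a value, and $\pi_{x,y}$ needs at
most $|D_x|\,|D_y|$ checks. Now apply the Girth Corollary \ref{cor:girth}.
\HB
\VV

For a forest $r$ can be arbitrarily large, and we recover the known fact
that one revision per arc suffices. The corollary depends on the number of
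removed values. It complements, and does not replace, the worst-case optimal
algorithm of Bessiere et al.\ \cite{BRYZ05}, which reduces the work inside
the revisions.

\section{Conclusions}
\label{sec:conclusions}

We showed that the hypothesis of the Simple Iteration Lemma remains useful
when it holds only for small sets of functions. If it holds for all sets of
fewer than $r$ functions, then the worst-case number of evaluations needed to
find the least common fixpoint is $\Theta(k+\beta_rh/r)$, for all
$r\leq\beta_r\leq k$. The upper bound is attained by an instance of the
{\tt GI} algorithm, so all other bounds for that algorithm apply to it as
well.

Some questions remain. First, we have not determined the best constants.
Second, our rules reorder the functions during the execution. We do not know
whether one fixed priority order attains the bound of the {\tt RI} Theorem
\ref{thm:ri} up to a constant factor; this would also reduce the overhead.
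Finally, the weights have to be chosen in advance. It would be useful to have
a rule that competes with the cycle weighting that is best in hindsight.

\begin{thebibliography}{10}

\bibitem{Apt99}
K.~R. Apt.
\newblock The rough guide to constraint propagation.
\newblock In {\em Principles and Practice of Constraint Programming (CP'99)},
  Lecture Notes in Computer Science 1713, pages 1--23. Springer-Verlag, 1999.
\newblock arXiv:cs/9909009.

\bibitem{Apt00}
K.~R. Apt.
\newblock The role of commutativity in constraint propagation algorithms.
\newblock {\em ACM Transactions on Programming Languages and Systems},
  22(6):1002--1036, 2000.
\newblock arXiv:cs/0012010.

\bibitem{BBLT26}
G.~Bacci, G.~Bacci, K.~G. Larsen, and D.~Toller.
\newblock Computing fixed points using dependency oracles.
\newblock arXiv:2608.13020, 2026.

\bibitem{BRYZ05}
C.~Bessiere, J.-C. R\'egin, R.~H.~C. Yap, and Y.~Zhang.
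\newblock An optimal coarse-grained arc consistency algorithm.
\newblock {\em Artificial Intelligence}, 165(2):165--185, 2005.

\bibitem{BGR03}
S.~Bistarelli, R.~Gennari, and F.~Rossi.
\newblock General properties and termination conditions for soft constraint
  propagation.
\newblock {\em Constraints}, 8:79--97, 2003.

\bibitem{Bou93}
F.~Bourdoncle.
\newblock Efficient chaotic iteration strategies with widenings.
\newblock In {\em Formal Methods in Programming and Their Applications},
  Lecture Notes in Computer Science 735, pages 128--141. Springer-Verlag, 1993.

\bibitem{BA05}
S.~Brand and K.~R. Apt.
\newblock Schedulers and redundancy for a class of constraint propagation
  rules.
\newblock {\em Theory and Practice of Logic Programming}, 5(4--5):441--465,
  2005.

\bibitem{CS83}
V.~Chv\'atal and E.~Szemer\'edi.
\newblock Short cycles in directed graphs.
\newblock {\em Journal of Combinatorial Theory, Series B}, 35(3):323--327, 1983.

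\bibitem{Fre82}
E.~C. Freuder.
\newblock A sufficient condition for backtrack-free search.
\newblock {\em Journal of the ACM}, 29(1):24--32, 1982.

\bibitem{GG26}
V.~K. Garg and R.~Garg.
\newblock Computing least fixed points with overwrite semantics in parallel and
  distributed systems.
\newblock arXiv:2602.10486, 2026.

\bibitem{Gen00}
R.~Gennari.
\newblock Arc consistency algorithms via iterations of subsumed functions.
\newblock In {\em Computational Logic (CL 2000)}, Lecture Notes in Computer
  Science 1861, pages 358--372. Springer-Verlag, 2000.

\bibitem{KU76}
J.~B. Kam and J.~D. Ullman.
\newblock Global data flow analysis and iterative algorithms.
\newblock {\em Journal of the ACM}, 23(1):158--171, 1976.

\bibitem{Mac77}
A.~K. Mackworth.
\newblock Consistency in networks of relations.
\newblock {\em Artificial Intelligence}, 8(1):99--118, 1977.

\bibitem{MF85}
A.~K. Mackworth and E.~C. Freuder.
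\newblock The complexity of some polynomial network consistency algorithms for
  constraint satisfaction problems.
\newblock {\em Artificial Intelligence}, 25(1):65--74, 1985.

\bibitem{SS08}
C.~Schulte and P.~J. Stuckey.
\newblock Efficient constraint propagation engines.
\newblock {\em ACM Transactions on Programming Languages and Systems}, 31(1),
  2008.

\bibitem{Sey95}
P.~D. Seymour.
\newblock Packing directed circuits fractionally.
\newblock {\em Combinatorica}, 15(2):281--288, 1995.

\end{thebibliography}

\end{document}
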